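# A Short Proof of the First-order Optimality Conditions in the Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the multiplier rule of Lanzetti, Bolognani, and Dörfler for optimization over probability measures. Near a minimizer, descent directions lead to infeasible measures. These directions form a convex set, so the constraint cannot change sign between them, and testing a single vector shows that the two gradients are aligned. The argument treats equality and inequality constraints together. It uses Taylor's formula and the intermediate value theorem, and it differentiates only at the minimizer, which weakens the hypotheses. The same Taylor estimate gives the sufficient conditions, without differentiating the optimal transport cost.

## 1 Introduction

When the decision variable is a probability measure, constrained optimization problems often take one of the forms

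$$
\inf_{\mu\in\mathcal P_2(\mathbb R^d)}\{J(\mu):K(\mu)\le 0\},\tag{1.1}
$$

$$
\inf_{\mu\in\mathcal P_2(\mathbb R^d)}\{J(\mu):K(\mu)= 0\},\tag{1.2}
$$

where $\mathcal P_2(\mathbb R^d)$ is the set of Borel probability measures with finite second moment. Two standard instances are the following.

**Example 1.1 (worst-case risk).** If $-J$ is a risk and $K(\mu)=W_2(\mu,\bar\mu)^2-\varepsilon^2$, then (1.1) seeks the least favorable measure within Wasserstein distance $\varepsilon$ of a nominal model $\bar\mu$.

**Example 1.2 (moment matching).** If $K(\mu)=\int V\,\mathrm d\mu-m$, then (1.2) selects a measure among those that reproduce an observed average $m$.

Lanzetti, Bolognani, and Dörfler [9] established first-order conditions for these problems within the differential calculus of [1]. Their central result is the multiplier rule $\nabla J(\mu^*)+\lambda\nabla K(\mu^*)=0$ [9, Theorems 3.8 and 3.9]. Its proof first shows that small smooth gradient perturbations of the identity are optimal transport maps. It then differentiates $K$ on a two-parameter family of measures, constructs a feasible curve by the implicit function theorem, and differentiates along that curve. The inequality case is deduced from the equality case, with a further argument for the sign of $\lambda$. Later work treats nonsmooth problems by developing normal cones [10] or, for optimal control, Clarke subdifferentials [11].

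The closest precedents for our argument are the following. In Euclidean spaces, Halkin [7] showed that differentiability at the minimizer and continuity nearby suffice for a multiplier rule; see also [2, 8]. That weakening of the hypotheses is his idea. Such rules could be applied after Lemma 2.2 below, but they handle several equalities through fixed-point or generalized implicit function theorems. Elementary penalty proofs such as [4] use derivatives away from the minimizer. Our treatment of the inequality is the classical exclusion of a common descent direction, followed by the two-vector case of Gordan's alternative. Bonnet and Frankowska [3] use separation arguments of this type for control problems in Wasserstein spaces. Finally, Lemma 2.2 is known; see Gangbo and Tudorascu [6] and [9, Proposition 2.12]. The idea of comparing two plans through a test function comes from these works, and we prove the lemma in full.

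**Contributions.** We prove both multiplier rules of [9] by one direct sign argument. It needs no optimal transport maps, no feasible curve, and no implicit function or fixed-point theorem. The assumption that $K$ is continuously differentiable is dropped for (1.1) and reduced to continuity for (1.2). We also give a short, separate proof of the sufficient conditions of [9].

**Organization.** Section 2 contains the definitions and the expansion lemma, Section 3 the optimality conditions, and Section 4 the conclusions. The proofs are in the appendices. The complete proof of the multiplier rule is Appendix B.1.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for those of $L^2(\mu):=L^2(\mathbb R^d,\mathbb R^d;\mu)$. The segment between two vectors is $[u,v]$, and $T_\#\mu$ is the pushforward of $\mu$ by $T$. A function $f$ on $\mathbb R^d$ is $\alpha$-convex if $f-\frac\alpha2\|\cdot\|^2$ is convex. Functionals take values in $(-\infty,+\infty]$.

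## 2 Optimal Transport and the Wasserstein Space

We fix the terminology for plans (Section 2.1), convexity (Section 2.2), and gradients (Section 2.3). Convexity is used only for the sufficient conditions.

### 2.1 Background in Optimal Transport

For $\mu,\nu\in\mathcal P_2(\mathbb R^d)$, let $\Gamma(\mu,\nu)$ be the set of *plans*, i.e., probability measures on $\mathbb R^d\times\mathbb R^d$ with marginals $\mu$ and $\nu$. For $\gamma\in\Gamma(\mu,\nu)$ and $\xi\in L^2(\mu)$, set

$$
|\gamma|:=\Big(\int\|y-x\|^2\,\mathrm d\gamma\Big)^{1/2},\qquad \ell_\xi(\gamma):=\int\langle\xi(x),y-x\rangle\,\mathrm d\gamma .
$$

The Cauchy–Schwarz inequality gives $|\ell_\xi(\gamma)|\le\|\xi\|_\mu|\gamma|$. The *Wasserstein distance* is $W_2(\mu,\nu):=\min_{\gamma\in\Gamma(\mu,\nu)}|\gamma|$, and minimizing plans are *optimal*. Likewise, for a Borel cost $c\ge0$, we set $W_c(\mu,\nu):=\min_\gamma\int c\,\mathrm d\gamma$ and call the minimizers *$c$-optimal*. As in [9], we consider costs for which this minimum is attained. All lower semi-continuous costs, including the quadratic one, have this property [12, Theorem 4.1].

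For $u\in L^2(\mu)$, we write

$$
\mu[u]:=(\mathrm{Id}+u)_\#\mu .
$$

The plan $(\mathrm{Id}+u,\mathrm{Id}+v)_\#\mu$ shows that

$$
W_2(\mu[u],\mu[v])\le\|u-v\|_\mu.\tag{2.1}
$$

### 2.2 Interpolation and Geodesic Convexity

For $\gamma\in\Gamma(\mu,\nu)$ and $t\in[0,1]$, let $\mu_t$ be the image of $\gamma$ under $(x,y)\mapsto(1-t)x+ty$. Consider the inequality

$$
F(\mu_t)\le(1-t)F(\mu)+tF(\nu)-\frac\alpha2t(1-t)|\gamma|^2.\tag{2.2}
$$

A functional $F$ is

- *$\alpha$-geodesically convex* if, for all $\mu,\nu,t$, (2.2) holds for some optimal $\gamma$;
- *$\alpha$-convex along any interpolating curve* if (2.2) holds for all $\mu,\nu,\gamma,t$;
- *$\alpha$-convex along generalized geodesics* if, for all $\mu,\nu,\bar\mu$, there are random vectors $X\sim\mu$, $Y\sim\nu$, $Z\sim\bar\mu$ such that the laws of $(X,Z)$ and $(Y,Z)$ are optimal and the law $\gamma$ of $(X,Y)$ satisfies (2.2) for all $t$.

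We normalize the convexity parameters as in the proof of [9, Theorem 3.13], with the factor $\frac12$ and with the cost $|\gamma|^2$ of the plan being used.

### 2.3 Differential Calculus in the Wasserstein Space

Let $\mathcal G:=\{\nabla\varphi:\varphi\in C_c^\infty(\mathbb R^d)\}$. The *tangent space* $\mathrm{Tan}_\mu$ is the closure of the vector space $\mathcal G$ in $L^2(\mu)$. We use the definitions of [9, Section 2.3], including the convention that gradients and subgradients are tangent.

**Definition 2.1 (Wasserstein subgradient and gradient).** Let $F(\mu)<+\infty$. A field $\xi\in\mathrm{Tan}_\mu$ is a *subgradient* of $F$ at $\mu$ if

$$
F(\nu)-F(\mu)\ge\ell_\xi(\gamma)+o(|\gamma|)\qquad\text{as }|\gamma|\to0,\tag{2.3}
$$

uniformly over $\nu\in\mathcal P_2(\mathbb R^d)$ and optimal $\gamma\in\Gamma(\mu,\nu)$. If (2.3) holds with equality, then $F$ is *differentiable* at $\mu$, with *gradient* $\nabla F(\mu):=\xi$.

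Since $|\ell_\xi(\gamma)|\le\|\xi\|_\mu|\gamma|$, differentiability at $\mu$ implies $W_2$-continuity at $\mu$. The one further fact we need is that the plan does not have to be optimal.

**Lemma 2.2 (expansion along arbitrary plans [6, 9]).** *If $\xi$ is a subgradient of $F$ at $\mu$, then (2.3) holds uniformly over all $\nu$ and all $\gamma\in\Gamma(\mu,\nu)$. If $\xi$ is a gradient, it holds with equality. In that case,*

$$
F(\mu[u])=F(\mu)+\langle\xi,u\rangle_\mu+o(\|u\|_\mu)\qquad\text{as }u\to0\text{ in }L^2(\mu).\tag{2.4}
$$

In particular, the gradient is unique.

## 3 Optimality Conditions

A feasible measure $\mu^*$ is a *local minimizer* if $J(\nu)\ge J(\mu^*)$ for every feasible $\nu$ in some $W_2$-ball around $\mu^*$.

### 3.1 Necessary Conditions

For equality constraints, we need a weak form of continuity.

**Definition 3.1 (continuity along planes).** A functional $K$ is *continuous along planes* at $\mu$ if, for all $u,v\in\mathcal G$, the function $(a,b)\mapsto K(\mu[au+bv])$ is finite and continuous on a neighborhood of $(0,0)$.

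The main theorem is the following.

**Theorem 3.2 (multiplier rule).** *Let $J$ and $K$ be differentiable at $\mu^*\in\mathcal P_2(\mathbb R^d)$, with $\nabla K(\mu^*)\ne0$ in $L^2(\mu^*)$. Assume that either*

*(i) $\mu^*$ is a local minimizer of (1.1); or*

*(ii) $\mu^*$ is a local minimizer of (1.2), and $K$ is continuous along planes at $\mu^*$.*

*Then there is a unique $\lambda\in\mathbb R$ with*

$$
\nabla J(\mu^*)+\lambda\nabla K(\mu^*)=0\qquad\mu^*\text{-almost everywhere.}
$$

*In case (i), moreover, $\lambda\ge0$ and $\lambda K(\mu^*)=0$.*

**Remark 3.3.** Theorem 3.2 contains [9, Theorems 3.8 and 3.9]. Their non-vanishing condition is equivalent to $\nabla K(\mu^*)\neq0$. Both also assume that $K$ is continuously differentiable in the sense of [9, Definition 3.6]. The first condition of that definition says that, for $u,v\in\mathcal G$, the functional $K$ is differentiable at $\mu^*[au+bv]$ for all small $a,b$. Thus $K$ is continuous at these measures, and (2.1) gives continuity along planes. The second condition, on continuity of the gradient, is not needed. The unconstrained rule $\nabla J(\mu^*)=0$ [9, Theorem 3.2] follows from the first step of our proof.

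The continuity assumption in (ii) cannot be omitted, just as in Euclidean spaces [5].

**Example 3.4 (lower semi-continuity is not enough).** Let $d=2$, and let $(m_1,m_2)$ be the mean of $\mu$. Set $J(\mu)=m_1$. Set $K(\mu)=m_2$ if $m_2\ne0$, and $K(\mu)=-m_1^2$ otherwise. Then $K$ is lower semi-continuous and vanishes exactly on centered measures, so $\delta_0$ solves (1.2). Since $|K(\mu)-m_2|\le W_2(\mu,\delta_0)^2$, we have $\nabla K(\delta_0)=(0,1)$. But $\nabla J(\delta_0)=(1,0)$, so no multiplier exists.

### 3.2 Sufficient Conditions

With convexity, the multiplier equation implies global optimality.

**Theorem 3.5 (sufficient conditions).** *Let $\xi$ be a subgradient of $J$ at $\mu^*$. Suppose that $K(\mu^*)\le0$, $\lambda\ge0$, and $\lambda K(\mu^*)=0$. Let $\alpha_J,\alpha_K\in\mathbb R$ satisfy $\alpha:=\alpha_J+\lambda\alpha_K\ge0$, and let $\bar\mu\in\mathcal P_2(\mathbb R^d)$. Assume one of the following.*

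*(i) $J$ is $\alpha_J$-geodesically convex, $K$ is real-valued and $\alpha_K$-geodesically convex, and $\xi+\lambda\zeta=0$ for a subgradient $\zeta$ of $K$ at $\mu^*$.*

*(ii) $J$ is $\alpha_J$-convex along any interpolating curve, and $K=W_c(\cdot,\bar\mu)-\varepsilon$, where $c(\cdot,z)$ is differentiable and $\alpha_K$-convex for all $z\in\operatorname{supp}\bar\mu$. Under some $c$-optimal plan from $\mu^*$ to $\bar\mu$, we have $\xi(x)+\lambda\nabla_xc(x,z)=0$ almost surely.*

*(iii) $J$ is $\alpha_J$-convex along generalized geodesics, $K=W_2(\cdot,\bar\mu)^2-\varepsilon^2$, and $\alpha_K=2$. Under every optimal plan from $\mu^*$ to $\bar\mu$, we have $\xi(x)+2\lambda(x-z)=0$ almost surely.*

*Then every $\nu$ with $K(\nu)\le0$ satisfies*

$$
J(\nu)\ge J(\mu^*)+\frac\alpha2W_2(\mu^*,\nu)^2.
$$

*Hence $\mu^*$ solves (1.1), and it is the only solution if $\alpha>0$.*

**Remark 3.6.** Case (i) gives [9, Theorem 3.11]. With $K\equiv0$ it gives [9, Theorem 3.3]. Applied to $K$ or $-K$, according to the sign of the multiplier, it gives [9, Corollary 3.12]. Cases (ii) and (iii) give [9, Theorem 3.13 and Corollary 3.14], where the optimal plan is unique and induced by a map. As in [9], we couple $\mu^*$ and $\nu$ through $\bar\mu$, a construction from [1, Section 9.2]. We then apply the convexity of $c$ pointwise. This avoids proving that $W_c$ is differentiable [9, Proposition 2.17], and it removes the twist and growth conditions on $c$.

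## 4 Conclusions

The multiplier rule in the Wasserstein space follows from a first-order expansion at the minimizer and the convexity of the set of descent directions. Away from the minimizer, only the intermediate value property of the constraint is used, and only for equality constraints. The same expansion gives the sufficient conditions.

## Appendix A. Technical Preliminaries

These two standard facts are used only for Theorem 3.5.

**Lemma A.1 (gluing [1, Lemma 5.3.2]).** *Given $\pi\in\Gamma(\mu,\bar\mu)$ and $\pi'\in\Gamma(\nu,\bar\mu)$, there is a random triple $(X,Y,Z)$ with $(X,Z)\sim\pi$ and $(Y,Z)\sim\pi'$.*

**Lemma A.2 (convexity along every geodesic).** *A real-valued $\alpha$-geodesically convex functional $F$ satisfies (2.2) for every optimal plan $\gamma$ and every $t$.*

*Proof.* For $[a,b]\subsetneq[0,1]$, the only optimal plan from $\mu_a$ to $\mu_b$ is the image of $\gamma$ under $(x,y)\mapsto((1-a)x+ay,(1-b)x+by)$ [1, Lemma 7.2.1 and Theorem 7.2.2]. So (2.2) holds for that plan. Hence the finite function $t\mapsto F(\mu_t)-\frac\alpha2t^2|\gamma|^2$ is convex on $[0,\frac23]$ and on $[\frac13,1]$, and therefore on $[0,1]$. ∎

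## Appendix B. Proofs

### B.1 Proof of the Multiplier Rule

*Proof of Lemma 2.2.* Fix $\eta>0$. Choose $\varphi\in C_c^\infty(\mathbb R^d)$ with $\|\xi-\nabla\varphi\|_\mu\le\eta$, and let $M:=\sup\|\nabla^2\varphi\|$. Integrate Taylor's bound

$$
|\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle|\le\tfrac M2\|y-x\|^2
$$

against any $\gamma\in\Gamma(\mu,\nu)$. With the Cauchy–Schwarz inequality, this gives

$$
\Big|\ell_\xi(\gamma)-\int\varphi\,\mathrm d(\nu-\mu)\Big|\le\eta|\gamma|+\tfrac M2|\gamma|^2 .
$$

The integral on the left does not depend on the plan. If $\gamma_o\in\Gamma(\mu,\nu)$ is optimal, then $|\gamma_o|\le|\gamma|$, and so

$$
|\ell_\xi(\gamma)-\ell_\xi(\gamma_o)|\le2\eta|\gamma|+M|\gamma|^2 .
$$

Since $\eta$ is arbitrary, $\ell_\xi(\gamma_o)=\ell_\xi(\gamma)+o(|\gamma|)$. Substituting this into (2.3) for $\gamma_o$ proves the claims for subgradients and gradients. The choice $\gamma=(\mathrm{Id},\mathrm{Id}+u)_\#\mu$ gives (2.4). ∎

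*Proof of Theorem 3.2.* Write $\mu=\mu^*$, $j=\nabla J(\mu)$, and $k=\nabla K(\mu)$. There is at most one multiplier because $k\ne0$. If $j=0$, take $\lambda=0$. So assume $j\neq0$, and let

$$
D:=\{u\in\mathcal G:\langle j,u\rangle_\mu<0\}.
$$

This set is non-empty because $j$ lies in the closure of $\mathcal G$.

*Step 1: descent directions are infeasible.* Let $u,v\in D$. On $[u,v]$, the linear function $\langle j,\cdot\rangle_\mu$ is bounded above by a negative constant. By (2.4), for all small $t>0$ we have $J(\mu[tw])<J(\mu)$ for every $w\in[u,v]$. By (2.1), these measures tend to $\mu$ uniformly in $w$. Local minimality therefore gives, for all small $t>0$,

$$
\mu[tw]\text{ is infeasible for every }w\in[u,v].\tag{B.1}
$$

(Without a constraint, (B.1) is already a contradiction, which proves the unconstrained rule.)

*Step 2: we may assume that $\langle k,\cdot\rangle_\mu\ge0$ on $D$.* By (2.4),

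$$
K(\mu[tu])=K(\mu)+t\langle k,u\rangle_\mu+o(t).
$$

In case (i), (B.1) gives $K(\mu[tu])>0\ge K(\mu)$. Letting $t\downarrow0$ yields $K(\mu)=0$ and $\langle k,u\rangle_\mu\ge0$.

In case (ii), for small $t>0$ the function $w\mapsto K(\mu[tw])$ is continuous on $[u,v]$, and by (B.1) it has no zero there. The intermediate value theorem gives $K(\mu[tu])\,K(\mu[tv])>0$. Since $K(\mu)=0$, dividing by $t^2$ and letting $t\downarrow0$ yields $\langle k,u\rangle_\mu\langle k,v\rangle_\mu\ge0$. Thus $\langle k,\cdot\rangle_\mu$ does not take both signs on $D$. If necessary, we replace $K$ by $-K$, which affects neither the problem nor the claim.

*Step 3: the gradients are aligned.* By Step 2, no $u\in\mathcal G$ satisfies both $\langle j,u\rangle_\mu<0$ and $\langle k,u\rangle_\mu<0$. These conditions are open, so no $u\in\mathrm{Tan}_\mu$ satisfies both. But the tangent vector

$$
u:=-\frac{j}{\|j\|_\mu}-\frac{k}{\|k\|_\mu}
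\qquad\text{has}\qquad
\frac{\langle j,u\rangle_\mu}{\|j\|_\mu}=\frac{\langle k,u\rangle_\mu}{\|k\|_\mu}=-\frac12\|u\|_\mu^2 .
$$

Hence $u=0$, that is, $j+\lambda k=0$ with $\lambda=\|j\|_\mu/\|k\|_\mu>0$. In case (i), the sign of $K$ was not changed, and $\lambda K(\mu)=0$ by Step 2. ∎

### B.2 Proof of the Sufficient Conditions

*Proof of Theorem 3.5.* Write $\mu=\mu^*$, and fix a feasible $\nu$ with $J(\nu)<+\infty$. Since $\lambda K(\nu)\le0=\lambda K(\mu)$, it suffices to prove

$$
J(\nu)-J(\mu)+\lambda\big(K(\nu)-K(\mu)\big)\ge\frac\alpha2W_2(\mu,\nu)^2.\tag{B.2}
$$

Let $\gamma\in\Gamma(\mu,\nu)$ and $t\in(0,1]$. The image $\gamma'$ of $\gamma$ under $(x,y)\mapsto(x,(1-t)x+ty)$ is a plan from $\mu$ to $\mu_t$, with $|\gamma'|=t|\gamma|$ and $\ell_\xi(\gamma')=t\ell_\xi(\gamma)$. If $J$ satisfies (2.2) for $\gamma$ and $t$ with parameter $\alpha_J$, then Lemma 2.2 gives

$$
\begin{aligned}
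J(\nu)-J(\mu)&\ge\frac{J(\mu_t)-J(\mu)}t+\frac{\alpha_J}2(1-t)|\gamma|^2\\
&\ge\ell_\xi(\gamma)+\frac{\alpha_J}2|\gamma|^2+o(1).
\end{aligned}\tag{B.3}
$$

Here $o(1)\to0$ as $t\downarrow0$, uniformly over plans with a given value of $|\gamma|$.

*Case (i).* For each $t$, choose an optimal $\gamma$ for which $J$ satisfies (2.2). By Lemma A.2, $K$ satisfies (2.2) for the same plan, so (B.3) also holds with $(K,\zeta,\alpha_K)$ in place of $(J,\xi,\alpha_J)$. Add $\lambda$ times this inequality to (B.3). The linear terms cancel, and $|\gamma|=W_2(\mu,\nu)$. Letting $t\downarrow0$ gives (B.2).

*Cases (ii) and (iii).* In (iii), put $c(x,z)=\|x-z\|^2$. There are random vectors $X\sim\mu$, $Y\sim\nu$, $Z\sim\bar\mu$ such that

- the laws of $(X,Z)$ and $(Y,Z)$ are $c$-optimal;
- $\xi(X)+\lambda\nabla_xc(X,Z)=0$ almost surely;
- $J$ satisfies (2.2) for the law $\gamma$ of $(X,Y)$ and all $t$.

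In (ii), Lemma A.1 provides them, applied to the given plan and any $c$-optimal plan from $\nu$ to $\bar\mu$. In (iii), the definition of convexity along generalized geodesics provides them.

Both $c(X,Z)$ and $c(Y,Z)$ are integrable, because $\mu$ and $\nu$ are feasible. The $\alpha_K$-convexity of $c(\cdot,Z)$ gives

$$
\begin{aligned}
\lambda\big(K(\nu)-K(\mu)\big)&=\lambda\,\mathbb E\big[c(Y,Z)-c(X,Z)\big]\\
&\ge\mathbb E\Big[\langle\lambda\nabla_xc(X,Z),Y-X\rangle+\frac{\lambda\alpha_K}2\|Y-X\|^2\Big]\\
&=-\ell_\xi(\gamma)+\frac{\lambda\alpha_K}2|\gamma|^2 .
\end{aligned}
$$

Add this to (B.3) and let $t\downarrow0$. Since $\alpha\ge0$ and $|\gamma|\ge W_2(\mu,\nu)$, we obtain (B.2). ∎
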